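# On the Unicity of the Maximum Eigenvalue Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum eigenvalue order compares density operators in the reversed Löwner order after rescaling them to norm one. Van de Wetering hypothesised that it is the only quantum information order that is a domain. Section 1 sets up the definitions. In Section 2 we disprove the hypothesis by constructing a continuum of quantum information orders that are closed and are domains. In Section 3 we classify the information orders on $n\times n$ density operators that are induced from the Löwner order by a continuous map into the $n\times n$ Hermitian matrices. For $n\neq3$ only the maximum eigenvalue order occurs, and for $n=3$ they form a one-parameter family. In Section 4 we show that no directed complete quantum information order strictly contains the maximum eigenvalue order. We also show that it is the only quantum information order preserved by conditioning on subspaces that contain a top eigenvector of the larger state.

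## Introduction

A mixed state records what someone knows about a quantum system, and some states record more than others. We can express this with a partial order and write down rules that the order ought to obey. Do the rules determine the order?

Coecke and Martin [1] studied orders of this kind from the viewpoint of domain theory. Van de Wetering [7] proposed a list of rules, called an order obeying them a *quantum information order*, and showed that
$$\rho\sqsubseteq^+\pi\iff \frac{\rho}{\|\rho\|}\ge\frac{\pi}{\|\pi\|}$$
is a quantum information order that is closed and is a domain. In [7, §3.4] he hypothesised that no other quantum information order is a domain. He also suggested two variants, in which one assumes closedness instead, or both properties.

The evidence in [7] concerns orders of the form $\rho\sqsubseteq\pi\iff F(\rho)\ge F(\pi)$. The map $F$ is assumed to be continuous, to split under tensor products and to be affine after normalisation, and the argument is explicitly not rigorous. The closest proved result we know of is [8, Theorem 13]. It treats $F(\rho)=\rho/f(\rho)$ with $f$ a continuous positive function. It shows that the order is $\sqsubseteq^+$ if it allows mixing, has the uniform state as least element, and puts each state below the pure states of its top eigenvectors. That paper reports only two further orders known to respect both mixtures and tensor products.

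We settle the hypothesis and prove unicity theorems to replace it.

- **The hypothesis and both variants are false.** There is a continuum of closed quantum information orders that are domains. They differ in every dimension $n\ge3$ (Theorem 2.2.1).
- **For induced orders unicity holds, except in dimension three.** Let $F$ be any continuous map from the $n\times n$ density operators to the $n\times n$ Hermitian matrices that induces an information order (Definition 1.1.1). If $n\ne3$ the order is $\sqsubseteq^+$. For $n=3$ we list all possibilities (Theorem 3.5.1). No assumption about affineness or tensor products is made.
- **Two intrinsic properties single out $\sqsubseteq^+$ among quantum information orders.** The first is being directed complete and containing $\sqsubseteq^+$ (Theorem 4.2.1). The second is being preserved by conditioning in the sense of Definition 4.3.1 (Theorem 4.3.2).

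## 1 Information orders

### 1.1 Definitions

We write $\mathrm{Herm}(n)$ for the Hermitian $n\times n$ matrices with the Löwner order $\le$, and $DO(n)$ for the density operators, or *states*. For nonzero $A\ge0$ put $[A]=A/\operatorname{Tr}A$. The largest eigenvalue of $\rho$ is $\rho^+$, its eigenspace is $L^+(\rho)$, and $\hat\rho=\rho/\rho^+$. The projection onto a subspace $V$ is $P_V$, and $P_e=ee^\dagger$ for a unit vector $e$. Finally $\bot_V=[P_V]$ and $\bot=I/n$.

**Definition 1.1.1:** An *information order* on $DO(n)$ is a partial order with the following properties.

- *Unitary invariance:* $\rho\sqsubseteq\pi$ implies $U\rho U^\dagger\sqsubseteq U\pi U^\dagger$ for every unitary $U$.
- *Mixing:* $\rho\sqsubseteq\pi$ implies $\rho\sqsubseteq(1-t)\rho+t\pi\sqsubseteq\pi$ for $0\le t\le1$.
- *Kernel inclusion:* $\rho\sqsubseteq\pi$ implies $\ker\rho\subseteq\ker\pi$.
- *Least elements:* $\bot_V\sqsubseteq\pi$ whenever $\pi$ is supported in $V$.

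A *quantum information order* consists of an information order on each $DO(n)$, with two further properties.

- *Compatibility:* padding with zeroes is an order embedding $DO(n)\to DO(m)$ for $n\le m$.
- *Composing:* $\rho_1\sqsubseteq\pi_1$ and $\rho_2\sqsubseteq\pi_2$ imply $\rho_1\otimes\rho_2\sqsubseteq\pi_1\otimes\pi_2$.

This is equivalent to the definition in [7, §3.4]. There only $\bot$ is required to be least, but compatibility and unitary invariance then give the statement for $\bot_V$. That definition also requires the maximal elements to be the pure states, which follows from Lemma 1.2.1.

An order is *closed* if the upperset and downset of every element are closed. It is *directed complete* if every directed set has a join. We write $\rho\ll\pi$ if every directed set with join above $\pi$ has a member above $\rho$. A *domain* is a directed complete poset in which each $\pi$ is the join of a directed set of elements $\ll\pi$. A quantum information order has one of these properties if it has it in every dimension.

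We use from [7] and [8, Lemma 2, Theorem 4] that $\sqsubseteq^+$ is a closed quantum information order, and that $\rho\sqsubseteq^+\pi$ implies $\rho^+\le\pi^+$ and $L^+(\pi)\subseteq L^+(\rho)$.

### 1.2 Basic properties

**Lemma 1.2.1:** Let $\sqsubseteq$ be an information order.

1. If $e\in L^+(\pi)$ is a unit vector, then $\pi\sqsubseteq P_e$. The maximal elements are the pure states.
2. If $\rho_0\sqsubseteq\dots\sqsubseteq\rho_m$, then every convex combination of the $\rho_i$ lies between $\rho_0$ and $\rho_m$.
3. If $\pi\neq\bot$, then no state $\bot-\delta(\pi-\bot)$ with $\delta>0$ is below $\pi$.

*Proof.* For the first point we use induction on the rank. Let $V$ be the support of $\pi$. If $\pi=\bot_V$ we are done. Otherwise prolong the segment from $\bot_V$ through $\pi$ until it reaches a state $\pi'$ of smaller rank. Then $L^+(\pi')=L^+(\pi)$, and $\bot_V\sqsubseteq\pi'$ gives $\pi\sqsubseteq\pi'\sqsubseteq P_e$. Pure states are maximal by kernel inclusion.

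The second point follows from mixing by induction on $m$. For the third, mixing would put that state below $\bot$, contradicting antisymmetry. ∎

The third point is an observation from the proof of [8, Theorem 13]. The next lemma is standard [4, Chapter VI].

**Lemma 1.2.2:** In a closed order on $DO(n)$ every directed set has a join and, viewed as a net, converges to it.

*Proof.* By compactness the net has a cluster point. Any cluster point is an upper bound because uppersets are closed, and it is below every upper bound because downsets are closed. So the join is the only cluster point. ∎

### 1.3 Coordinates

For a unit vector $e$ let $D_e=\{\rho\,;\,e\in L^+(\rho)\}$. This is a compact convex set on which $\rho\mapsto\rho^+$ is affine. Let $\mathcal E_k=\{X\in\mathrm{Herm}(k)\,;\,0\le X\le I\}$. With respect to $\mathbb C^n=\mathbb Ce\oplus e^\perp$, the map
$$\mathcal E_{n-1}\to D_e,\qquad X\mapsto[\,1\oplus(I-X)\,]\tag{1}$$
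is a homeomorphism. It takes segments to segments and takes $\le$ to $\sqsubseteq^+$. In particular $D_e$ has dimension $(n-1)^2$. We write $[Y,Y']$ for an interval in the Löwner order.

## 2 A continuum of domains

In this section we remove comparisons from $\sqsubseteq^+$. We require certain quantities to keep increasing once they have passed a threshold. Adding a second system scales these quantities down, which is why the requirement survives composing.

### 2.1 Threshold orders

Call $R\in\mathrm{Herm}(n)$ a *test* if $R\ge0$ and $\operatorname{Tr}R\le1$, and put
$$\ell_R(\rho)=\rho^++\operatorname{Tr}(R\rho).$$
Note that $\ell_R(\rho)\le2\rho^+$ and $|\ell_R(\rho)-\ell_R(\pi)|\le2\|\rho-\pi\|$.

**Definition 2.1.1:** For $\frac23<c<1$, set $\rho\sqsubseteq_c\pi$ iff $\rho\sqsubseteq^+\pi$ and
$$\max\{c,\ell_R(\rho)\}\le\max\{c,\ell_R(\pi)\}\quad\text{for every test }R.\tag{2}$$

Condition (2) says that $\ell_R(\rho)>c$ implies $\ell_R(\pi)\ge\ell_R(\rho)$.

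**Lemma 2.1.2:** $\sqsubseteq_c$ is a closed quantum information order.

*Proof.* It is the intersection of $\sqsubseteq^+$ with a preorder defined by continuous functions. So it is a closed partial order with kernel inclusion. The set of tests is unitarily invariant, and the compressions to $\mathbb C^n$ of the tests on $\mathbb C^m$ are exactly the tests on $\mathbb C^n$. This gives unitary invariance and compatibility.

Comparable states lie in a common $D_e$, on which $\ell_R$ is affine. Hence $\max\{c,\ell_R\}$ is a monotone function along the segment joining them, and its values lie between those at the endpoints. This gives mixing.

Let $\pi$ be supported in $V$. If $\dim V\ge3$, then $\ell_R(\bot_V)\le\frac23<c$, so $\bot_V\sqsubseteq_c\pi$. If $\dim V=2$, then $\pi-\bot_V$ has eigenvalues $\pm\delta$ on $V$, where $\delta=\pi^+-\frac12$. So $\ell_R(\pi)-\ell_R(\bot_V)\ge\delta-\delta\operatorname{Tr}R\ge0$. The case $\dim V=1$ is trivial.

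For composing, let $\rho\sqsubseteq_c\pi$, let $\tau$ be any state, and let $R$ be a test on the composite system. The partial trace
$$R'=\operatorname{Tr}_2\big((I\otimes\hat\tau^{1/2})R(I\otimes\hat\tau^{1/2})\big)$$
is a test because $\hat\tau\le I$. For every state $\sigma$ we have
$$\ell_R(\sigma\otimes\tau)=\tau^+\,\ell_{R'}(\sigma).$$
If $\ell_R(\rho\otimes\tau)>c$, then $\ell_{R'}(\rho)>c$ since $\tau^+\le1$. It follows that $\ell_R(\pi\otimes\tau)\ge\ell_R(\rho\otimes\tau)$. Thus $\rho\otimes\tau\sqsubseteq_c\pi\otimes\tau$. The same holds in the other factor, and transitivity finishes the proof. ∎

### 2.2 Domains

We use the same approximating states as [7] does for $\sqsubseteq^+$.

**Theorem 2.2.1:** For $\frac23<c<1$ the order $\sqsubseteq_c$ is a closed quantum information order and a domain. On each $DO(n)$ with $n\ge3$ these orders are pairwise distinct and strictly contained in $\sqsubseteq^+$.

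*Proof.* The order is directed complete by Lemma 1.2.2. The states $\pi_t=(1-t)\bot+t\pi$ with $0<t<1$ form a chain with join $\pi$, so it suffices to show $\pi_t\ll\pi$. Let $(a_i)$ be a directed set with join $a\sqsupseteq_c\pi$. Then $a_i\to a$.

Put $X_i=I-\hat a_i$ and $X=I-\hat a$. We have $0\le X_i\le X$ and $X_i\to X$. Every $X_i$ is supported in the range of $X$, where $X$ is positive definite. So for each $s<1$ we eventually have $X_i\ge sX$. Taking $s=t\pi^+/\pi_t^+<1$ gives
$$X_i\ge sX\ge s(I-\hat\pi)=I-\hat\pi_t .$$
Hence $\pi_t\sqsubseteq^+a_i$ eventually.

If $n\le2$ this is enough. Indeed, $\rho\sqsubseteq^+\sigma$ then means that $\rho$ lies on the segment from $\bot$ to $\sigma$, so the two orders agree.

Let $n\ge3$ and let $R$ be a test with $\ell_R(\pi_t)>c$. Since $\ell_R(\bot)\le\frac23$, we have $\ell_R(\pi)>c$. Therefore
$$\ell_R(a)\ge\ell_R(\pi)=\ell_R(\pi_t)+(1-t)\big(\ell_R(\pi)-\ell_R(\bot)\big)\ge\ell_R(\pi_t)+(1-t)\big(c-\tfrac23\big).$$
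The margin does not depend on $R$. Once $2\|a_i-a\|\le(1-t)(c-\frac23)$, condition (2) holds for the pair $\pi_t,a_i$. So $\pi_t\ll\pi$.

Finally, for $0<b<1$ consider
$$\rho=[\operatorname{diag}(1,1,b)]\ \sqsubseteq^+\ [\operatorname{diag}(1,0,b)]=\pi .$$
Every test has $\ell_R(\rho)\le2/(2+b)$. The test $R=\operatorname{diag}(0,1,0)$ attains this value and has $\ell_R(\pi)=1/(1+b)<2/(2+b)$. Hence $\rho\sqsubseteq_c\pi$ iff $c\ge2/(2+b)$. This number runs through $(\frac23,1)$, which proves the last claim for $n=3$. Compatibility gives it for larger $n$. ∎

The proof also works within the diagonal matrices. So the probability simplex on $n\ge3$ points carries a continuum of information orders that are domains, contrary to a suggestion in the conclusion of [7].

## 3 Classification of induced orders

Call an order on $DO(n)$ *induced* if there is a continuous map $F:DO(n)\to\mathrm{Herm}(n)$ with
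$$\rho\sqsubseteq\pi\iff F(\rho)\ge F(\pi).$$
In this section we find all induced information orders. We start with the unexpected examples.

### 3.1 The exceptional orders

For $\mu>-1$ and $Y\in\mathcal E_2$ put
$$H_\mu(Y)=\frac{Y+\mu\det(Y)I}{1+\mu\det Y},\qquad\text{so that}\qquad I-H_\mu(Y)=\frac{I-Y}{1+\mu\det Y}.$$
The formula is suggested by the projective models of de Sitter and anti-de Sitter space [3], in which causal geodesics are straight. We will not need that interpretation.

**Lemma 3.1.1:** $H_\mu$ is a homeomorphism of $\mathcal E_2$. If $Y\le Y'$, the segment from $H_\mu(Y)$ to $H_\mu(Y')$ lies in $H_\mu([Y,Y'])$.

*Proof.* Write $I-Y=tB$, where $0\le t\le1$ and $B$ has eigenvalues $1$ and $b\in[0,1]$. Then $I-H_\mu(Y)=\psi(t)B$ with
$$\psi(t)=\frac{t}{1+\mu(1-t)(1-tb)}.$$
This function fixes $0$ and $1$, and $\psi'(t)$ has the sign of $1+\mu(1-bt^2)>0$. So $H_\mu$ is a continuous bijection of a compact set, and hence a homeomorphism. It preserves the boundary.

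For the second claim we may assume by continuity that $Y$, $Y'-Y$ and $I-Y'$ are positive definite. Put $X_t=(1-t)H_\mu(Y)+tH_\mu(Y')$ and $Z_t=H_\mu^{-1}(X_t)$.

Suppose that $Z_t-Z_s$ is singular for some $s<t$. The determinant of a $2\times2$ matrix is affine along lines of singular direction. So $H_\mu$ maps the chord of $\mathcal E_2$ through $Z_s,Z_t$ onto a segment with both ends on the boundary. This segment contains the interior points $X_s,X_t$, so it is the whole chord through them and contains $X_0$ and $X_1$. Then $Y'-Y$ is a multiple of $Z_t-Z_s$, a contradiction.

Thus $Z_t-Z_s$ is invertible on the connected set $0\le s<t\le1$. It is positive definite at $(s,t)=(0,1)$, and hence everywhere. ∎

Let $\operatorname{adj}$ denote the adjugate matrix, and define on $DO(3)$
$$\Phi_\mu(\sigma)=\big[\hat\sigma+\mu\operatorname{adj}(I-\hat\sigma)\big].$$
In the coordinates (1), $\Phi_\mu$ acts on each $D_e$ as $H_\mu$. It fixes every state lying in two different sets $D_e$, because the adjugate vanishes there. So $\Phi_\mu$ is a homeomorphism of $DO(3)$.

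**Definition 3.1.2:** Set $\rho\sqsubseteq^{(\mu)}\pi$ iff $\Phi_\mu^{-1}(\rho)\sqsubseteq^+\Phi_\mu^{-1}(\pi)$.

**Lemma 3.1.3:** The orders $\sqsubseteq^{(\mu)}$ with $\mu>-1$ are pairwise distinct induced information orders on $DO(3)$, and $\sqsubseteq^{(0)}$ is $\sqsubseteq^+$.

*Proof.* They are induced by construction, and $\Phi_0$ is the identity. The map $\Phi_\mu$ commutes with unitary conjugation, preserves kernels and fixes every $\bot_V$. Mixing is Lemma 3.1.1.

In the coordinates (1), $\operatorname{diag}(s,0)$ is below $\operatorname{diag}(s',1)$ iff $s'\ge(1+\mu)s/(1+\mu s)$. So the order determines $\mu$. ∎

### 3.2 The top eigenspace

From here until Theorem 3.5.1, let $\sqsubseteq$ be an information order on $DO(n)$ induced by $F$, with $n\ge2$. Put $J(\rho)=F(\bot)-F(\rho)\ge0$. Then $\rho\sqsubseteq\pi$ iff $J(\rho)\le J(\pi)$. The map $J$ is continuous and injective, so it is a homeomorphism onto its image.

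We repeatedly use Brouwer's invariance of domain: a continuous injection from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is open. In particular, a nonempty open subset of $\mathbb R^d$ has no continuous injection into $\mathbb R^{d-1}$.

**Lemma 3.2.1:** If $\rho\sqsubseteq\pi$, then $L^+(\pi)\subseteq L^+(\rho)$.

*Proof.* If some $J(\pi)$ were positive definite, all states near $\bot$ would be below $\pi$, contradicting Lemma 1.2.1(3). So $J$ takes values in the singular positive matrices. Taking the traceless part identifies this set homeomorphically with $\mathbb R^{n^2-1}$. By invariance of domain, the image of $J$ contains every sufficiently small singular positive matrix.

Let $V_e$ be the range of $J(P_e)$. All of $D_e$ lies below $P_e$, so $J$ embeds $D_e$ in the Hermitian operators on $V_e$. Comparing dimensions gives $\dim V_e=n-1$.

We claim that $V_e$ determines the ray of $e$. Write $e\sim f$ if $V_e=V_f$. A state $\rho$ near $\bot$ is below $P_e$ iff $J(\rho)$ is supported in $V_e$, and all small positive matrices supported in $V_e$ occur. So $e\sim f$ iff the downsets of $P_e$ and $P_f$ agree near $\bot$. The equivalence relation $\sim$ on rays is therefore unitarily invariant.

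Suppose that $e\sim f$ for two distinct rays. If $n=2$ and $e\perp f$, the states $\bot\pm\delta(P_e-\bot)$ are mapped to multiples of one rank-one matrix. They are then comparable, contradicting Lemma 1.2.1(3).

In every other case, the orbit of $f$ under the stabiliser of $e$ is a connected set of equivalent rays with more than one point. The unitary group is transitive on pairs of rays at a given angle, so any two sufficiently close rays are equivalent. By connectedness all rays are equivalent. Then $J$ embeds $DO(n)$ in a space of dimension $(n-1)^2<n^2-1$, which is impossible. This proves the claim.

Now let $\rho\sqsubseteq\pi$ and let $e\in L^+(\pi)$ be a unit vector, so that $\rho\sqsubseteq P_e$. Mixing $\rho$ with $\bot$ preserves both this relation and $L^+(\rho)$, so we may take $J(\rho)$ to be small. For small $\varepsilon>0$ there is then a state $\rho_\varepsilon$ with
$$J(\rho_\varepsilon)=J(\rho)+\varepsilon J(P_e).$$
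This matrix has range $V_e$. Any unit vector $f\in L^+(\rho_\varepsilon)$ satisfies $\rho_\varepsilon\sqsubseteq P_f$, so $V_e=V_f$ and $f$ is parallel to $e$. Thus $\rho_\varepsilon\in D_e$. Letting $\varepsilon\to0$ gives $\rho\in D_e$. ∎

By this lemma and unitary invariance, $\sqsubseteq$ is determined by its restriction to a single $D_e$. Put $k=n-1$ and use (1) to transport that restriction to an order $\preceq$ on $\mathcal E_k$. This order is unitarily invariant, allows mixing, and has least element $0$ and greatest element $I$. By the lemma and kernel inclusion,
$$X\preceq Y\ \Longrightarrow\ \ker Y\subseteq\ker X\ \text{ and }\ \ker(I-X)\subseteq\ker(I-Y).\tag{3}$$
The axiom on least elements gives $Q\preceq Q'$ for projections $Q\le Q'$.

For $k=1$, mixing forces $\preceq$ to be the usual order on $[0,1]$. From now on we assume $k\ge2$.

### 3.3 Fixing the gauge

The order is unitarily invariant, but $F$ need not commute with unitary conjugation. We repair this with a theorem of Molnár [5] (see also [6, §7]):

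> For $k\ge2$, every bijection of the positive definite $k\times k$ matrices that preserves $\le$ in both directions has the form $A\mapsto TAT^\dagger$, where $T$ is invertible and either linear or conjugate-linear.

To apply it we pass between $\mathcal E_k$ and the cone by inversion, a familiar device (compare [2]). The map $\Theta(Y)=Y^{-1}-I$ is an order anti-isomorphism from the interior of $\mathcal E_k$ onto the positive definite matrices. For positive definite $T$ put
$$\Gamma_T(Y)=\Theta^{-1}\big(T\Theta(Y)T\big)=T^{-1}Y\big(I+(T^{-2}-I)Y\big)^{-1}T^{-1}.$$
The last expression is defined on all of $\mathcal E_k$, because $(T^{-2}-I)Y$ has the same eigenvalues as $Y^{1/2}(T^{-2}-I)Y^{1/2}$, and these exceed $-1$. By continuity, $\Gamma_T$ is a homeomorphism and an order automorphism of $\mathcal E_k$, with inverse $\Gamma_{T^{-1}}$.

**Lemma 3.3.1:** There is a homeomorphism $G$ of $\mathcal E_k$ that commutes with unitary conjugation, fixes every projection, and satisfies $X\preceq Y\iff G(X)\le G(Y)$.

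*Proof.* Restrict $J$ to $D_e$ and apply a congruence that takes $J(P_e)$ to the identity of $V_e\cong\mathbb C^k$. This gives a continuous order embedding $G:(\mathcal E_k,\preceq)\to(\mathcal E_k,\le)$ that fixes $0$ and $I$.

If $G(X)$ is invertible, then $\varepsilon I\preceq X$ for small $\varepsilon>0$, so $X$ is invertible by (3). Likewise, if $I-G(X)$ is invertible, then $X\preceq(1-\varepsilon)I$, so $I-X$ is invertible. Hence $G$ maps the boundary into the boundary. The image of the interior is open by invariance of domain. It is also closed in the interior, being the intersection of the interior with the compact set $G(\mathcal E_k)$. So $G$ is onto.

After composing with a suitable $\Gamma_T$ we may assume $G(I/2)=I/2$. Let $\mathrm{Ad}_U$ denote conjugation by $U$. For a unitary $U$, the map $\alpha_U=G\,\mathrm{Ad}_U\,G^{-1}$ is a Löwner order automorphism of the interior that fixes $I/2$. Molnár's theorem, applied to $\Theta\alpha_U\Theta^{-1}$, shows that $\alpha_U$ is conjugation by a unitary or an antiunitary. Since $U$ has a unitary square root, it is conjugation by a unitary.

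So $\mathrm{Ad}_U\mapsto\alpha_U$ is a continuous injective endomorphism of the compact connected Lie group $PU(k)$, and hence an automorphism. Every continuous automorphism of $PU(k)$ is inner, up to complex conjugation. Thus $\alpha_U=\mathrm{Ad}_W\mathrm{Ad}_U\mathrm{Ad}_W^{-1}$ for a fixed unitary or antiunitary $W$. Replacing $G$ by $\mathrm{Ad}_W^{-1}G$ makes it commute with unitary conjugation.

Let $Q\ne0,I$ be a projection. The matrix $G(Q)$ commutes with every unitary that commutes with $Q$, so it is a combination of $Q$ and $I-Q$. By the argument of the second paragraph it has both $0$ and $1$ as eigenvalues. Hence it is $Q$ or $I-Q$.

Since $G$ is strictly increasing along maximal chains of projections, it preserves their rank. For $k\ge3$ it therefore fixes the rank-one projections. For $k=2$ this holds after composing, if necessary, with the order automorphism $Y\mapsto\operatorname{Tr}(Y)I-Y$, which commutes with unitary conjugation. Finally, $G(Q)\ge P$ for every rank-one projection $P\le Q$, so $G(Q)=Q$. ∎

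### 3.4 Consequences of mixing

Put $H=G^{-1}$. By Lemma 1.2.1(2),
$$Y_0\le\dots\le Y_m\ \Longrightarrow\ \operatorname{conv}\{H(Y_0),\dots,H(Y_m)\}\subseteq H([Y_0,Y_m]).\tag{4}$$
If $Y'-Y\ge0$ has rank one, then $[Y,Y']$ is a segment. Its image is an arc containing the segment with the same endpoints, so the image is that segment.

The matrix $H(Y)$ commutes with every unitary that commutes with $Y$. So on diagonal matrices $H$ restricts to a homeomorphism $h$ of $[0,1]^k$, which fixes the vertices and commutes with permutations. On the edges it has the form
$$h(s,z)=(\varphi_j(s),z)\qquad\text{for }z=(z_2,\dots,z_k)\in\{0,1\}^{k-1}\text{ with }j\text{ ones}.$$
Each $\varphi_j$ is an increasing homeomorphism of $[0,1]$.

The fractional linear homeomorphisms of $[0,1]$ that fix both endpoints are
$$m_\lambda(s)=\frac{\lambda s}{1-s+\lambda s},\qquad\lambda>0.$$
They satisfy $m_\lambda\circ m_{\lambda'}=m_{\lambda\lambda'}$. Applied to matrices, $m_\lambda$ is the order automorphism $\Gamma_T$ with $T=\lambda^{-1/2}I$.

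**Lemma 3.4.1:** Each $\varphi_j$ equals $m_{\lambda_j}$ for some $\lambda_j>0$.

*Proof.* By (3), $H$ maps the set of matrices $Y\oplus\operatorname{diag}(z_3,\dots,z_k)$ with $Y\in\mathcal E_2$ into itself. We suppress the second summand. For $0<\varepsilon<1$ consider the segment of rank-one direction
$$Y_\varepsilon(s)=(1-\varepsilon)\begin{pmatrix}s&0\\0&z_2\end{pmatrix}+\frac\varepsilon2\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad0\le s\le1.$$
There is an increasing homeomorphism $u=u_\varepsilon(s)$ of $[0,1]$ with
$$X:=H(Y_\varepsilon(s))=(1-u)H(Y_\varepsilon(0))+uH(Y_\varepsilon(1)).$$
The matrix $X$ commutes with $Y_\varepsilon(s)$. It is not scalar, since otherwise $G(X)=Y_\varepsilon(s)$ would be scalar too. So $X=aI+bY_\varepsilon(s)$ with $a,b$ real and $b\ne0$, and
$$\frac{X_{11}-X_{22}}{X_{12}}=\frac{2(1-\varepsilon)}{\varepsilon}(s-z_2).$$
The left side is a quotient of affine functions of $u$. Hence $u_\varepsilon=m_{\lambda(\varepsilon)}$ for some $\lambda(\varepsilon)>0$.

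As $\varepsilon\to0$ we have $u_\varepsilon(s)\to\varphi_j(s)$. Since $0<\varphi_j(\frac12)<1$, the numbers $\lambda(\varepsilon)$ converge to some $\lambda_j\in(0,\infty)$, and $\varphi_j=m_{\lambda_j}$. ∎

**Lemma 3.4.2:** For each $s$, the set $h(\{s\}\times[0,1]^{k-1})$ lies in the graph $x_1=\Lambda_s(x_2,\dots,x_k)$ of an affine function. At a vertex $z$ with $j$ ones, $\Lambda_s(z)=\varphi_j(s)$.

*Proof.* Call this set $L$. It is homeomorphic to a cube of dimension $k-1$. By (4), the image of a finite chain in the slice $\{s\}\times[0,1]^{k-1}$ has its convex hull in $L$. So it spans an affine space of dimension at most $k-1$.

On the other hand, no nonempty open subset of the slice is mapped into an affine space of dimension less than $k-1$. Given $0<\delta<1$, we can therefore choose points $y^1,\dots,y^k\in(0,\delta)^{k-1}$ one after another, strictly increasing in every coordinate, such that the $h(s,y^i)$ are affinely independent.

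Every point of $[\delta,1]^{k-1}$ extends this chain. So the hyperplane through the $h(s,y^i)$ contains $h(\{s\}\times[\delta,1]^{k-1})$, and it is the affine hull of that set. These sets are nested, so the hyperplane does not depend on $\delta$. Letting $\delta\to0$ shows that it contains $L$.

The hyperplane contains the point $(\varphi_j(s),z)$ over every vertex $z$ of $[0,1]^{k-1}$. These vertices affinely span $\mathbb R^{k-1}$, so the coefficient of $x_1$ in its equation is nonzero. ∎

### 3.5 Last steps

**Theorem 3.5.1:** If $n\neq3$, the only induced information order on $DO(n)$ is $\sqsubseteq^+$. The induced information orders on $DO(3)$ are exactly the $\sqsubseteq^{(\mu)}$ with $\mu>-1$.

*Proof.* The case $n=1$ is trivial, and $n=2$ was settled in Section 3.2.

Let $n\ge4$, so that $k\ge3$. Evaluating $\Lambda_s$ at the corners of a square gives $\varphi_{j-1}+\varphi_{j+1}=2\varphi_j$ for $1\le j\le k-2$. With $w=s/(1-s)$, Lemma 3.4.1 turns this into
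$$\frac1{1+\lambda_{j-1}w}+\frac1{1+\lambda_{j+1}w}=\frac2{1+\lambda_jw}\qquad(w\ge0).$$
Comparing the poles of these rational functions shows that all the $\lambda_j$ have a common value $\lambda$. So $\Lambda_s$ is the constant $m_\lambda(s)$, and $h$ applies $m_\lambda$ to each coordinate. Since $H$ commutes with unitary conjugation, $H(Y)=m_\lambda(Y)$ for all $Y$. This is a Löwner order automorphism, so $\preceq$ is $\le$ and $\sqsubseteq$ is $\sqsubseteq^+$.

Let $n=3$. Replacing $H$ by $H\circ m_{1/\lambda_0}$, we may assume $\lambda_0=1$. Put $\mu=\lambda_1-1>-1$. By Lemma 3.4.2, $x=h(y)$ satisfies
$$x_1=(1-x_2)y_1+x_2\,m_{1+\mu}(y_1),\qquad x_2=(1-x_1)y_2+x_1\,m_{1+\mu}(y_2).$$
The right sides are strictly increasing in $y_1$ and $y_2$ respectively, so these equations determine $y$ from $x$. Substitution shows that they also hold for
$$x_i=\frac{y_i+\mu y_1y_2}{1+\mu y_1y_2}.$$
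Hence $H^{-1}$ and $H_\mu^{-1}$ agree on diagonal matrices, and therefore everywhere. So $\sqsubseteq$ is $\sqsubseteq^{(\mu)}$. The converse is Lemma 3.1.3. ∎

By compatibility, a quantum information order that is induced in infinitely many dimensions equals $\sqsubseteq^+$. This proves the unicity statement argued for in [7, §3.4], without assuming that the inducing maps are compatible, split under tensor products, or are affine after normalisation.

## 4 Intrinsic characterisations

In this section no inducing map is assumed. Section 2 found many domains inside $\sqsubseteq^+$, and we now look at orders that contain it. By [8, Theorem 3], containing $\sqsubseteq^+$ means that a Bayesian update on positive evidence always moves a state upwards.

### 4.1 The top eigenspace again

**Lemma 4.1.1:** Let $\sqsubseteq$ be an information order on $DO(n)$ that contains $\sqsubseteq^+$. Then $\rho\sqsubseteq\pi$ implies $L^+(\pi)\subseteq L^+(\rho)$.

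*Proof.* For unit vectors write $f\to e$ if every state of $D_f$ close enough to $\bot$ is below $P_e$. This depends only on the angle between the two rays. It holds as soon as some $\sigma\sqsubseteq P_e$ has $L^+(\sigma)=\mathbb Cf$, because the states of $D_f$ near $\bot$ are below $\sigma$ in $\sqsubseteq^+$. By Lemma 1.2.1(3) it fails at a right angle.

Suppose that $f\to e$ at an acute angle $\theta>0$. On a real great circle through $f$ and $e$, take $g$ at angle $\theta'\in(0,\theta)$ from $f$ towards $e$. Take $g'$ at angle $\theta'+\theta$ in the same direction, where $\theta'+\theta$ is at most a right angle. For some $t>0$ the vector $g$ spans the top eigenspace of $P_f+tP_e$. For small $\varepsilon>0$ we get
$$[I+\varepsilon P_f]\sqsubseteq[I+\varepsilon(P_f+tP_e)]\sqsubseteq P_{g'}.$$
The first relation follows from $f\to e$ and mixing, and the second from $g\to g'$. So $f\to g'$. The relation thus holds at all angles in $[\theta,2\theta)$ that do not exceed a right angle. Repeating this reaches a right angle, a contradiction. So $f\to e$ only if $f$ is parallel to $e$.

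Now suppose that $\rho\sqsubseteq P_e$ with $e\notin V=L^+(\rho)$. For small $\varepsilon$ we have $\sigma=[I+\varepsilon P_V]\sqsubseteq^+\rho$. By mixing,
$$\sigma\sqsubseteq\sigma'=[I+\varepsilon(P_V+P_e)]\sqsubseteq P_e .$$
If $e$ is not orthogonal to $V$, the top eigenvalue $1+\|P_Ve\|$ of $P_V+P_e$ is simple. Its eigenvector $f$ is not parallel to $e$, yet $f\to e$, a contradiction. If $e\perp V$, take a unit vector $v\in V$ and put $e'=(v+e)/\sqrt2$. Then $\sigma\sqsubseteq\sigma'\sqsubseteq P_{e'}$, and the previous case applies to $\sigma$ and $e'$.

So $\rho\sqsubseteq P_e$ implies $e\in L^+(\rho)$. Lemma 1.2.1(1) finishes the proof. ∎

### 4.2 Maximality

For positive matrices of norm one we now abbreviate $[A]\sqsubseteq[B]$ to $A\sqsubseteq B$. The idea of the next proof is that an extra comparison lets a small eigenvalue grow. Tensor powers make the growth factor large, and mixing allows the step to be reused in a fixed dimension.

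**Theorem 4.2.1:** A directed complete quantum information order that contains $\sqsubseteq^+$ equals $\sqsubseteq^+$. In particular this holds if the order is closed or is a domain.

*Proof.* Suppose that $A\sqsubseteq B$ but $B\not\le A$. By Lemma 4.1.1, convex combinations of comparable matrices of norm one again have norm one. Replacing $A$ by $(A+B)/2$, we may assume $L^+(A)=L^+(B)=V$.

Choose $0<r<1$ with $A\le rI$ on $V^\perp$. There is a unit vector $v\perp V$ with $v^\dagger Bv>\alpha:=v^\dagger Av$, and $\alpha>0$ by kernel inclusion. Put $K=v^\dagger Bv/\alpha>1$. Passing to tensor powers of $A,B,V,v$ keeps $r$ and raises $K$ to a power. So we may assume
$$\sqrt{K/2}-\sqrt{2/r}>\sqrt{\frac{2}{r(1-r)}}.\tag{5}$$
Let $d$ be the size of $A$. We work in $\mathbb C^d\oplus\mathbb C^d$ and put $W=V\oplus0$.

*One growth step.* For a unit vector $u'\perp W$ and $0<\eta\le r\alpha$ put
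$$M(u',\eta)=P_W+\eta P_{u'}+r(I-P_W-P_{u'}).$$
We claim that there is a matrix $Y'$ of norm one with
$$M(u',\eta)\sqsubseteq Y',\qquad W\subseteq L^+(Y'),\qquad u'^\dagger Y'u'=K\eta/2.\tag{6}$$
By unitary invariance we may take $u'=0\oplus v$. Let $s=\eta/(2\alpha)\le r/2$. We have
$$A\le2P_vAP_v+2(I-P_v)A(I-P_v)\le2\alpha P_v+2(I-P_v),$$
so $M(u',\eta)\ge A\oplus sA$. Composing with $\operatorname{diag}(1,s)$ gives $A\oplus sA\sqsubseteq B\oplus sB$. Thus $Y'=B\oplus sB$ satisfies (6).

*A uniform upper bound.* Fix a unit vector $u\perp W$, and put
$$X_\delta=I-(1-\delta)P_u,\qquad M_0=P_W+r\alpha(I-P_W).$$
We show that $X_\delta\sqsubseteq M_0$ for all $0<\delta<1$.

Let $\gamma$ be the supremum of $u^\dagger Yu$ over all $Y\sqsupseteq X_\delta$ of norm one with $W\subseteq L^+(Y)$. Then $\delta\le\gamma\le1$. Pick such a $Y$ with $g=u^\dagger Yu>\gamma/2$, and put $w=Yu/\sqrt g$. Then $w\perp W$, $\|w\|\le1$, $u^\dagger w=\sqrt g$ and $Y\ge ww^\dagger$. By mixing,
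$$X_\delta\sqsubseteq Z:=rX_\delta+(1-r)Y .$$
Moreover $Z\ge I_W\oplus N$, where $N$ is the operator on $W^\perp$ given by
$$N=r(I-P_u)+(1-r)ww^\dagger .$$

Let $\eta$ be the least eigenvalue of $N$, with unit eigenvector $u'$ chosen so that $u^\dagger u'\ge0$. On a complex plane containing $u$ and $w$, the operator $N$ has determinant $r(1-r)g$ and norm at most one. On the orthogonal complement of that plane it equals $rI$. Hence
$$\eta\ge r(1-r)g.$$
Since $N\ge r(I-P_u)$, all its other eigenvalues are at least $r$, and
$$\|u-u'\|^2\le2\|(I-P_u)u'\|^2\le2\eta/r.$$

Suppose that $\eta\le r\alpha$. Then $Z\ge M(u',\eta)$, so the matrix $Y'$ of (6) lies above $X_\delta$. By (5),
$$\|Y'^{1/2}u\|\ge\|Y'^{1/2}u'\|-\|u-u'\|\ge\sqrt\eta\,\big(\sqrt{K/2}-\sqrt{2/r}\big)>\sqrt{2g}>\sqrt\gamma .$$
This contradicts the definition of $\gamma$. So $\eta>r\alpha$, which gives $Z\ge M_0$ and $X_\delta\sqsubseteq M_0$.

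*The join.* The $X_\delta$ with $0<\delta<1$ form a chain. Let $S$ be its join. Since $X_0$ is an upper bound, Lemma 4.1.1 gives $u^\perp\subseteq L^+(S)$, so $S=X_{\delta'}$ for some $\delta'\in[0,1]$. If $\delta'>0$, then $X_{\delta'/2}$ would be strictly above $S$. So $S=X_0$, and therefore $X_0\sqsubseteq M_0$. But $X_0$ is singular and $M_0$ is invertible, which contradicts kernel inclusion. ∎

**Example 4.2.2:** Directed completeness cannot be dropped. Put $\Delta(\rho)=\rho^+I-\rho$, and set $\rho\sqsubseteq\pi$ iff $\ker\rho\subseteq\ker\pi$ and $\Delta(\rho)\le\Delta(\pi)$. This relation is unitarily invariant, and it contains $\sqsubseteq^+$ because $\Delta(\rho)=\rho^+(I-\hat\rho)$.

Taking traces gives $\rho^+\le\pi^+$, from which antisymmetry and compatibility follow. Comparable states share a top eigenvector, so $\Delta$ is affine between them, which gives mixing. Composing follows from
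$$\Delta(\rho\otimes\tau)=\Delta(\rho)\otimes\tau+\rho^+I\otimes\Delta(\tau).$$
So this is a quantum information order. It has $[\operatorname{diag}(9,9,2)]\sqsubseteq[\operatorname{diag}(12,4,4)]$, which fails for $\sqsubseteq^+$.

### 4.3 Conditioning

**Definition 4.3.1:** A quantum information order is *preserved by conditioning* if $\rho\sqsubseteq\pi$ implies $[Q\rho Q]\sqsubseteq[Q\pi Q]$ for every projection $Q$ whose range contains a nonzero vector of $L^+(\pi)$.

Here $Q\rho Q\neq0$ by kernel inclusion. The order $\sqsubseteq^+$ has this property by [8, Lemma 11]. We prove the converse using a Naimark dilation.

**Theorem 4.3.2:** The only quantum information order preserved by conditioning is $\sqsubseteq^+$.

*Proof.* Let $A\ge B\ge0$ both have norm one. Define an isometry $T:\mathbb C^n\to\mathbb C^{3n}$ by
$$Tx=\big(B^{1/2}x,\ (A-B)^{1/2}x,\ (I-A)^{1/2}x\big).$$
The projections $Q_1=I\oplus I\oplus0$ and $Q_2=I\oplus0\oplus0$ satisfy $T^\dagger Q_1T=A$ and $T^\dagger Q_2T=B$. The axiom on least elements gives $Q_1\sqsubseteq Q_2$. For $e\in L^+(B)$ we have $Te=(e,0,0)\in L^+(Q_2)$, so we may condition on $TT^\dagger$. This gives $TAT^\dagger\sqsubseteq TBT^\dagger$, and hence $A\sqsubseteq B$ by unitary invariance and compatibility. So the order contains $\sqsubseteq^+$.

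Conversely, let $A\sqsubseteq B$. By Lemma 4.1.1 there is a unit vector $e$ with $Ae=Be=e$. For a unit vector $v\perp e$, conditioning on the span of $e$ and $v$ gives
$$\operatorname{diag}(1,v^\dagger Av)\sqsubseteq\operatorname{diag}(1,v^\dagger Bv).$$
If $v^\dagger Bv>v^\dagger Av$, the reverse relation would hold too, contradicting antisymmetry. So $B\le A$. ∎

## Conclusion

Being closed and being a domain do not single out the maximum eigenvalue order among quantum information orders, even together. Being induced by continuous maps into Hermitian matrices of the same size does single it out, and it does so in each dimension separately except dimension three. The order is also maximal among directed complete quantum information orders, and it is the only quantum information order preserved by conditioning.

Some questions remain open.

- The orders $\sqsubseteq_c$ do not allow an environment to be cancelled, since $\rho\sqsubseteq^+\pi$ always gives $\rho\otimes I_3/3\sqsubseteq_c\pi\otimes I_3/3$. Does the hypothesis of [7] become true if $\rho\otimes\kappa\sqsubseteq\pi\otimes\kappa$ is required to imply $\rho\sqsubseteq\pi$?
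- Is every closed quantum information order contained in $\sqsubseteq^+$?
- Which information orders on $DO(n)$ come from continuous maps into $\mathrm{Herm}(N)$ with $N>n$?
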